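# A Third Class Raises the Width Needed for a Benign Loss Surface from 1 to $n-O(1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Sun, Li and Srikant [1] proved that, on linearly separable binary data, one smooth increasing hidden neuron is enough for every local minimum of a smooth hinge loss to have zero training error. We determine what remains of this guarantee for three classes: on $n$ samples, the required width lies between $n-C$ and $n-2$, where $C$ does not depend on $n$. The lower bound holds for softplus, sigmoid and tanh neurons in every input dimension $d\ge 10$. No margin assumption can repair it, because the three classes may be confined to any three prescribed balls, however small and far apart. At each width $6\le M<n-C$ we construct an open set of datasets with a local minimum whose training error is at least $(n-M-C)/(2n)$. For softplus neurons the same lower bound holds for the cross-entropy loss. In contrast, one exponential neuron suffices for any number of sufficiently small clusters with affinely independent centers.

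## 1 Introduction

A common explanation for the success of local search in training neural networks is that poor local minima are absent. Linearly separable data is the first test of this explanation, since a linear classifier already solves the problem. For two classes the outcome is very favorable. Theorem 2 of [1] shows that a one-hidden-layer network with smooth increasing neurons and a smooth hinge loss has zero training error at every local minimum, at every width. Results of this kind go back to Gori and Tesi [2], who give each output its own hidden units. Versions for leaky ReLUs appear in [3, 4].

Without assumptions on the labels, the standard guarantees use about one neuron per sample. At that width, non-degenerate critical points are global minima [5], and spurious valleys [6] and sub-optimal basins [7] disappear. In the other direction, bad local minima have been constructed for smooth neurons [7, 8, 9, 10], in some cases at every width. These are regression examples with targets chosen for the purpose, so they do not decide what happens for separable classes.

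The closest earlier work on more than two classes is by Laurent and von Brecht [4]. They show that their two-class results for piecewise linear networks do not carry over to the multiclass hinge loss. For leaky ReLUs and generic data, every sub-optimal local minimum in their model lies at a point where the loss is not differentiable. To our knowledge, it has remained open whether the smooth setting of [1] has an obstruction of its own, whether a large margin removes it, and how much width removes it.

We answer these questions as follows.

- For three classes, bad local minima persist up to width $n-O(1)$. At widths $6\le M=o(n)$ they can misclassify a fraction $1/2-o(1)$ of the samples.
- This happens inside any three prescribed open sets, in a fixed dimension. The examples survive small perturbations of the data.
- Width $n-2$ suffices for any number of linearly separable classes, so the lower bound is sharp up to an additive constant.
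- The lower bound extends to softplus networks with the cross-entropy loss. It fails for exponential neurons.

Section 2 fixes notation and Section 3 states the main results. Section 4 examines the conditions, and Section 5 concludes. The appendices contain all proofs.

## 2 Preliminaries

**Network models.** There are $K$ classes, labeled $0,\dots,K-1$. For $x\in\mathbb R^d$ let $\tilde x=(x,1)$. A network of width $M$ computes the scores

$$f(x;\theta)=a_0+\sum_{j=1}^M a_j\,\sigma(w_j^\top\tilde x),\qquad a_j\in\mathbb R^K,\quad w_j\in\mathbb R^{d+1}.$$

All parameters are trained. Only differences of scores matter, so we fix the score of class $0$ to be zero. This does not affect which networks are local minima.

**Data.** A dataset $\{(x_i,y_i)\}_{i=1}^n$ is *linearly separable* if there are affine functions $g_0,\dots,g_{K-1}$ with $g_{y_i}(x_i)>g_k(x_i)$ for all $i$ and all $k\ne y_i$.

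**Loss and error.** We use the standard multiclass form of a hinge-type loss $\ell$ [11, 4]:

$$\hat L_n(\theta)=\frac1n\sum_{i=1}^n\sum_{k\ne y_i}\ell\big(f_k(x_i;\theta)-f_{y_i}(x_i;\theta)\big).$$

For $K=2$ this is the loss studied in [1]. The network predicts a class of largest score, and the training error $\hat R_n(\theta)$ is the fraction of wrong predictions. Our results hold for any tie-breaking rule. The *margin* of a sample $(x,y)$ is $\min_{k\neq y}(f_y(x)-f_k(x))$.

**Traps.** A *trap* is a compact set $\Omega$ of parameters with $\min_\Omega\hat L_n<\min_{\partial\Omega}\hat L_n$. A trap has a local minimum in its interior. It also contains a non-empty open set of initial points from which gradient flow never leaves it. It remains a trap when the loss is changed slightly on $\Omega$, for example by small weight decay.

## 3 Main Results

### 3.1 Conditions

**Assumption 1 (Loss function).** The function $\ell$ is convex and twice continuously differentiable. There is $z_0>0$ such that $\ell=0$ on $(-\infty,-z_0]$ and $\ell'>0$ on $(-z_0,\infty)$.

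The polynomial hinge losses $[\max\{z+1,0\}]^{p+1}$, $p\ge2$, used in [1] satisfy this assumption.

**Assumption 2 (Neuron activation).** The function $\sigma$ is real analytic and $\sigma'>0$. There are $\kappa,\kappa'>0$ such that:

1. as $z\to-\infty$, we have $\sigma'(z)\to0$, and $e^{-\kappa z}\sigma''(z)$ has a finite positive limit;
2. as $z\to+\infty$, we have $\sigma''(z)=O(e^{-\kappa' z})$.

Thus $\sigma$ is asymptotically constant on the left and asymptotically affine on the right. Softplus, sigmoid and tanh neurons qualify. Every such neuron meets the condition of Theorem 2 in [1].

**Assumption 3 (Class regions).** We have $K=3$ and $d\ge10$, and $\mathcal O_0,\mathcal O_1,\mathcal O_2\subset\mathbb R^d$ are non-empty open sets.

Samples of class $y$ will lie in $\mathcal O_y$. The main case of interest is three tiny balls around the vertices of a triangle, where each class is separated from the other two by a wide margin.

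### 3.2 Main Results

**Theorem 1 (Lower bound).** *Suppose that Assumptions 1–3 hold. There is an integer $C$, depending only on $\ell$, $\sigma$ and the sets $\mathcal O_y$, with the following property. Whenever $6\le M<n-C$, there are labels $y_1,\dots,y_n$ and a non-empty open set of inputs $(x_1,\dots,x_n)\in\mathcal O_{y_1}\times\dots\times\mathcal O_{y_n}$ for which $\hat L_n$ has a trap $\Omega$ with*

$$\hat R_n(\theta)\ge\frac{n-M-C}{2n}\qquad\text{for all }\theta\in\Omega .$$

*In particular, $\hat L_n$ has a local minimum with at least this training error.*

**Remark:** (i) On separable data these minima are not global. Two neurons can approximate two affine functions on the samples, so zero loss is attainable. (ii) The set of bad inputs is open. It therefore has positive probability under any distribution in which each class $y$ occurs and has a positive density on $\mathcal O_y$. (iii) The construction uses a plain one-hidden-layer network, without the auxiliary network $f_D$ that [1] allows.

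The next theorem shows that the range of widths in Theorem 1 cannot be extended by more than a constant.

**Theorem 2 (Upper bound).** *Suppose that Assumption 1 holds, that $\sigma$ is twice continuously differentiable with $\sigma'>0$, and that the dataset is linearly separable with any number of classes. If $M\ge\max\{1,n-2\}$, then every local minimum of $\hat L_n$ has zero training error. This remains true if an arbitrary network $f_D(x;\theta_D)$ is added to the scores.*

Let $M_K(n)$ be the least positive width from which on all local minima have zero training error, for all linearly separable $K$-class datasets of size $n$ in $\mathbb R^d$. In the setting of [1], $M_2(n)=1$.

**Corollary 1.** *Under Assumptions 1 and 2, for each $d\ge10$ there is a constant $C$ such that $n-C\le M_3(n)\le n-2$ for all large $n$.*

**Remark:** With two classes, moving a neuron along the separating direction helps every sample at once. With three classes, the output weights of a neuron order the classes, and a sample of the *middle* class can be hurt by a move in either direction. Such a sample acts as a two-sided constraint.

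We use this in two stages. First, a bounded number of samples holds five neurons at a non-degenerate local minimum. Second, each further neuron is locked in place at the cost of one more sample. The remaining samples lie where all neurons are nearly constant, and at least half of them are misclassified.

Placing samples where neurons are inactive is familiar from ReLU counterexamples [1, 4]. For strictly increasing neurons this alone gives no local minimum, as the binary theorem shows. The main work is to hold every parameter in place. Our test for locking is the classical second-order test with multipliers, known in rigidity theory as prestress stability [12].

## 4 Discussions

### 4.1 Neuron Activations

The proof of Theorem 1 uses inputs at which $\sigma'/\sigma$ is small. The exponential neuron has no such inputs. It satisfies all of Assumption 2 except the condition at $+\infty$, and for it the binary guarantee does extend to clustered data.

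**Proposition 1.** *Suppose that Assumption 1 holds and $\sigma(z)=e^z$. Assume that there are affine functions $g_0,\dots,g_{K-1}$ with*

$$|g_k(x_i)-\mathbb I\{y_i=k\}|<\frac1{K(K-1)}\qquad\text{for all }i,k.$$

*Then, for every $M\ge1$, every local minimum of $\hat L_n$ has zero training error.*

**Remark:** The hypothesis holds when the classes lie in small enough balls around affinely independent points. On the same three balls, therefore, one exponential neuron suffices, while softplus networks need $n-O(1)$ neurons. Both activations are analytic, increasing and strictly convex, so the binary theorems of [1] treat them alike.

### 4.2 Loss Functions

The cross-entropy loss of a sample $(x,y)$ is $\log\sum_k e^{f_k(x)}-f_y(x)$. On separable binary data it has no local minima, at any width $M\geq 1$ [1, proof of Proposition 13]. A third class causes the same jump as before.

**Proposition 2.** *Let $\hat L_n$ be the average cross-entropy loss.*

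*(a) If Assumptions 2 and 3 hold and $\sigma$ is unbounded, as softplus is, then the conclusion of Theorem 1 holds.*

*(b) Under the conditions of Theorem 2 on $\sigma$, $M$ and the data, $\hat L_n$ has no local minimum.*

### 4.3 Open Problem: Datasets

Theorem 1 is a worst-case statement. It rules out any guarantee at smaller widths that rests only on confining the classes to open regions. It does not say that bad minima are likely for a typical sample, and finding the threshold for, say, three Gaussian clusters is open. We have not optimized the constant $C$ or the dimension $10$. We also do not know whether Proposition 2(a) holds for bounded neurons.

## 5 Conclusions

For two classes, linear separability removes bad local minima at every width. For three classes and the usual smooth neurons, the worst-case width is $n-O(1)$, even when the classes are arbitrarily small clusters. A multiclass guarantee for narrow networks must therefore use something beyond separation, such as randomness of the sample or a different neuron.

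---

## A Additional Results in Section 3

In the appendices, losses are summed over samples rather than averaged. Datasets may contain repeated samples, since the final perturbation separates them.

### A.1 Normalizations

These conventions apply in Sections A.1–A.4 and in the proof of Proposition 2(a).

**Scores.** Rescaling the output weights, we take $z_0=1$. We write $(p,q)=(f_1,f_2)$ and $a_j=(a_j^p,a_j^q)$. The losses of samples of classes $0$, $1$ and $2$ are, respectively,

$$\ell(p)+\ell(q),\qquad \ell(-p)+\ell(q-p),\qquad \ell(-q)+\ell(p-q).$$

**Neuron.** Increasing affine changes of the argument and value of $\sigma$ are absorbed by an invertible affine change of parameters. Integrating the conditions of Assumption 2, we may thus assume that

$$\sigma(z),\ \sigma'(z),\ \sigma''(z)\sim c\,e^{z}\quad(z\to-\infty),\qquad \sigma(0)=1,\qquad\sup\sigma>5,$$

with $c>0$. Moreover, there are $\gamma\ge0$ and $\gamma'$ such that $\sigma(z)-\gamma z-\gamma'$ and its first two derivatives decay exponentially as $z\to+\infty$. In particular, $\sigma'/\sigma\to0$ and $\sigma''/\sigma\to0$ at $+\infty$.

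**Lemma 1.** *The functions $1,\sigma,\sigma',z\sigma',\sigma''$ are linearly independent on every open interval.*

**Proof:** By analyticity, a relation $c_0+c_1\sigma+(c_2+c_3z)\sigma'+c_4\sigma''=0$ extends to $\mathbb R$. The behavior at $-\infty$ gives $c_0=0$, then $c_3=0$, then $c_1+c_2+c_4=0$. Dividing by $\sigma$ and letting $z\to+\infty$ gives $c_1=0$. Hence $c_2(\sigma'-\sigma'')=0$. Since $\sigma'$ is positive and bounded, $\sigma'\not\equiv\sigma''$. So $c_2=c_4=0$. ∎

**Inputs.** Pick a point in each $\mathcal O_y$ and a plane containing the three points. Choose affine coordinates $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$ in which these points are $(o_y,0)$. Fix $\rho>0$ such that $\mathcal O_y$ contains all $x$ with $\|x'-o_y\|<2\rho$ and $\|x''\|<2\rho$.

Call a sample $(x,y)$ *admissible* if $\|x'-o_y\|<2\rho$. There is no restriction on $x''$. An invertible affine map of the inputs only reparametrizes the loss, and shrinking $x''$ moves any finite admissible dataset into the sets $\mathcal O_y$. It therefore suffices to construct an admissible dataset. We may freely change affine coordinates as long as $x'$ is kept.

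### A.2 A Network with Five Neurons

Write $x=(v,\eta)$, where $\eta\in\mathbb R^5$ and $v\in\mathbb R^{d-5}$ contains $x'$. Put $v_y=(o_y,0)$ and $D=\|v_1-v_2\|$. Choose $z_1$ such that

$$U:=\sigma(z_1)\ge5,\qquad D\,\sigma'(z_1)/U<\rho\,\sigma'(0),\tag{1}$$

and let $\varepsilon=2/(U-1)\le1/2$. Let $\theta^\circ$ be the network whose $j$th neuron has preactivation $\eta_j$ and whose output weights are

$$a_0=(0,-1-\varepsilon),\quad a_1=a_2=-a_3=(-1,\varepsilon),\quad a_4=-2a_5=(-\tfrac12,\tfrac\varepsilon4).$$

With $u_j=\sigma(\eta_j)$, $s_1=u_1+u_2-u_3$ and $s_2=u_4-u_5/2$, its scores are

$$p=-s_1-s_2/2,\qquad q=-1+\varepsilon\,(s_1-1+s_2/4).\tag{2}$$

For a sample with $\|v-v_y\|\le\rho$ and a fixed $r\in\mathbb R^2$, consider the vector $\nabla_\theta\big(r^\top f(x;\theta)\big)$ at $\theta^\circ$. We call it a *test vector* in the following cases.

| Label | Scores at $\theta^\circ$ | $r$ |
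|---|---|---|
| $0$ | $q<-1<p$ | $(1,0)$ |
| $0$ | $p<-1<q$ | $(0,1)$ |
| $1$ | $p<1$ | $(-1,\vartheta(p,q))$ |
| $2$ | $q<1$ | $(\vartheta(q,p),-1)$ |

Here $\vartheta(p,q)=\ell'(q-p)/(\ell'(-p)+\ell'(q-p))$. Each test vector is a positive multiple of the gradient of the loss of its sample. In Lemma 2 we use only that

$$0\le\vartheta\le1,\qquad \vartheta(p,q)=0\ \text{ when } p<1,\ q<p-1.\tag{3}$$

We call the vector a *face vector* in the following cases, in which the margin is exactly $1$.

| Label | Scores at $\theta^\circ$ | $r$ | Example $(s_1,s_2)$ |
|---|---|---|---|
| $0$ | $p=-1,\ q<-1$ | $(1,0)$ | $(1/2,1)$ |
| $0$ | $q=-1,\ p<-1$ | $(0,1)$ | $(3/4,1)$ |
| $1$ | $p=1,\ q<0$ | $(-1,0)$ | $(-1,0)$ |
| $2$ | $q=1,\ p<0$ | $(0,-1)$ | $(U,0)$ |

The examples show that all four faces are non-empty.

Let $\delta$ be a direction in parameter space, and let $(\delta p,\delta q)$ be the derivative of the scores along it. For $j\ge1$ we have $a_j=\pm(-\alpha_j,\beta_j)$ with $0<\beta_j\le\alpha_j$. Hence

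$$(\delta p,\delta q)=\delta a_0+\sum_{j=1}^5(-\alpha_jP_j,\ \beta_jQ_j),$$

$$P_j=b_j\sigma(\eta_j)+\sigma'(\eta_j)g_j(x),\qquad Q_j=c_j\sigma(\eta_j)+\sigma'(\eta_j)g_j(x),$$

where $\delta a_j=(-\alpha_jb_j,\beta_jc_j)$ and $g_j(x)=\pm\delta w_j^\top\tilde x$.

To *switch off* a set of neurons means to put $\eta_k=-Rt_k$ for each of them, with arbitrary $t_k\in[1,2]$, and let $R\to\infty$. Their contributions to $(p,q)$ and $(\delta p,\delta q)$ then tend to zero. Suppose the other coordinates stay bounded. If an affine function of $x$ also stays bounded for all choices of the $t_k$, then it does not depend on the switched-off coordinates.

**Lemma 2.** *If $\delta^\top V\le0$ for every test vector $V$, then $\delta=0$.*

**Proof:** *Step 1.* The point $a_0$ satisfies $q<-1<p<1$ and $q<p-1$. Switch off all neurons. Labels $0$ and $1$ give $\delta a_0^p=0$, and label $2$ then gives $\delta a_0^q\ge0$.

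Next, fix $j$, and fix $\eta_j$ so negative that $a_0+a_j\sigma(\eta_j)$ satisfies the same strict inequalities. Switch off the other neurons. Labels $0$ and $1$ give $P_j(v_0,\eta)\ge-o(1)$ and $P_j(v_1,\eta)\le o(1)$. The difference of these two values does not depend on $R$, so both are bounded. Thus $g_j$ depends only on $v$ and $\eta_j$, and

$$P_j(v_1,\eta_j)\le0\le P_j(v_0,\eta_j)\quad\text{for all sufficiently negative }\eta_j.\tag{4}$$

Let $\omega_j=\nabla_vg_j$.

*Step 2.* We treat $j=1,\dots,5$ in order, assuming that $P_k=Q_k=0$ for $k<j$. Put $e=\delta a_0^q/\beta_j\ge0$. When the neurons $k>j$ are switched off, $(\delta p,\delta q)\to(-\alpha_jP_j,\ \beta_j(Q_j+e))$.

We need three configurations:

- (I) $u_j=1$ and $q<-1<p$;
- (II) $u_j=1$ and $p<-1<q$;
- (III) $u_j=U$, $q<1$ and $p<q-1$.

By (2), the following choices realize them. Neurons other than $j$ that are not mentioned are switched off. For $j=1,2$ the configurations are reached as limits, which suffices by continuity.

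| $j$ | Throughout | (I) | (II) | (III) |
|---|---|---|---|---|
| $1,2$ | | $u_j\uparrow1$ | $u_j\downarrow1$ | $u_j\uparrow U$ |
| $3$ | $u_2=u_3$ | $u_1=\frac12$ | $u_1=2$ | $u_1=4$ |
| $4$ | | all others off | $u_1=2$ | all others off |
| $5$ | $u_4=u_5/2$ | $u_1=\frac12$ | $u_1=2$ | $u_1=4$ |

Label $0$ in (I) and (II) gives $P_j(v,0)\ge0\ge Q_j(\hat v,0)+e$ for all $v,\hat v$ within distance $\rho$ of $v_0$. Subtracting and choosing the worst $v,\hat v$, we obtain

$$b_j-c_j\ge e+2\rho\,\sigma'(0)\|\omega_j\|.\tag{5}$$

Let $E=D\sigma'(z_1)\|\omega_j\|$. Label $2$ in (III) gives $Q_j(v_2,z_1)+e\ge0$, so $Q_j(v_1,z_1)+e\ge-E$. Label $1$ in (III) gives $\delta p\ge\min\{0,\delta q\}$ at $v_1$. Since $\beta_j\le\alpha_j$, this implies $P_j(v_1,z_1)\le E$. Subtracting, we obtain

$$(b_j-c_j)\,U\le e+2D\sigma'(z_1)\|\omega_j\|.\tag{6}$$

By (1), inequalities (5) and (6) force $e=0$, $\omega_j=0$ and $b_j=c_j$. Now (4) says that $P_j$ vanishes on a half-line. Lemma 1 gives $b_j=0$ and $g_j=0$. This completes the induction, and $e=0$ gives $\delta a_0=0$. ∎

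**Lemma 3.** *The face vectors span the parameter space.*

**Proof:** Let $\delta$ be orthogonal to all of them. Then $\delta q=0$ on the face $\Sigma=\{q=1,\ p<0\}$, for all $v$ near $v_2$.

For $j\in\{1,2\}$, switch off the other neurons while adjusting $\eta_j\to z_1$ to stay on $\Sigma$. Then $\beta_jQ_j\to-\delta a_0^q$. So $g_j$ depends neither on the other $\eta_k$ nor on $v$.

For $j\ge3$, fix a very negative $\eta_j$ and pick $h\in\{1,2\}$. Switch off all neurons except $j$ and $h$, adjusting $\eta_h$ to stay on $\Sigma$. The value of $\eta_h$ converges, so $Q_h$ is bounded, and it is independent of $v$. Hence $g_j$ depends neither on $v$ nor on $\eta_k$ for $k\notin\{j,h\}$. Using both values of $h$, we see that $g_j$ depends only on $\eta_j$.

Therefore $\delta q=\delta a_0^q+\sum_j\phi_j(u_j)$, where $\phi_j(u_j)=\beta_jQ_j$. This function vanishes on a relatively open part of the hyperplane $\{q=1\}$ in $u$-space. The normal $(a_j^q)_{j=1}^5$ has no zero entry, so $\phi_j'(u_j)/a_j^q$ takes a common value for all $j$ at each point of that part. Any two coordinates can be varied independently on the hyperplane, so the common value is locally constant. Thus $Q_j$ is an affine function of $\sigma(\eta_j)$ on an interval, and Lemma 1 gives $g_j=0$.

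Now $\delta p$ and $\delta q$ are affine functions of $u$. The first vanishes on open parts of the two parallel hyperplanes $p=\pm1$, and the second on open parts of $q=\pm1$. Both are therefore zero, and $\delta=0$. ∎

**Lemma 4.** *There are arbitrarily small closed balls $\mathcal B$ centered at $\theta^\circ$ for which some finite admissible dataset has a loss $L^\circ$ with*

$$\nabla^2L^\circ\succ0\ \text{ on }\mathcal B,\qquad L^\circ(\theta^\circ)<\min_{\partial\mathcal B}L^\circ.\tag{7}$$

**Proof:** By Lemma 2 and the separation theorem, the convex cone generated by the test vectors is the whole space. Choose finitely many test vectors $V_i$ that generate it. By Lemma 3, choose finitely many face vectors $N_l$ that span the space. The vector $-\sum_lN_l-\sum_iV_i$ is a non-negative combination of the $V_i$, so

$$\sum_i\mu_iV_i+\sum_lN_l=0\qquad\text{with all }\mu_i>0.$$

The map $\eta\mapsto(p,q)$ is a submersion. We can therefore move each face sample slightly so that one of its loss terms has argument $-1+\tau$, with $\tau>0$ small, while the other argument stays below $-1$. Give this sample the weight $1/\ell'(-1+\tau)$. At $\theta^\circ$ its weighted loss has gradient $N_l(\tau)\to N_l$ and Hessian

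$$\frac{\ell''(-1+\tau)}{\ell'(-1+\tau)}\,N_l(\tau)N_l(\tau)^\top+O(1)\qquad(\tau\to0).$$

Since the $V_i$ span the space, there are $\mu_i(\tau)\to\mu_i$ with $\sum_i\mu_i(\tau)V_i+\sum_lN_l(\tau)=0$. Weight the test samples so that their gradients are $\mu_i(\tau)V_i$. Their Hessians are $O(1)$.

As $\log\ell'(-1+\tau)\to-\infty$, the ratio $\ell''/\ell'$ tends to $+\infty$ along some sequence $\tau\to0$. For a suitable $\tau$, the weighted loss thus has zero gradient and a positive definite Hessian at $\theta^\circ$. It satisfies (7) on every small ball. Once the ball is fixed, (7) is an open condition on the weights. Take rational weights, clear denominators, and repeat the samples accordingly. ∎

Call a smooth map $F$ from an open subset of $\mathbb R^5$ to $\mathbb R^2$ *rich* if it is a submersion and has the following values:

- the value $(-1,-1)$ at six affinely independent points;
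- a value with $p=1$, $q<0$;
- a value with $q=1$, $p<0$.

**Lemma 5.** *The map $F(\eta)=a_0+\sum_{j=1}^5a_j\sigma(\eta_j)$ is rich for all output weights close enough to those of $\theta^\circ$.*

**Proof:** The map is a submersion because $a_1,a_4$ are independent and $\sigma'>0$. By the implicit function theorem, it suffices to check the values at $\theta^\circ$. The last two appear in the table of faces.

The preimage of $(-1,-1)$ is the product of the surface $\{s_1=1\}\subset\mathbb R^3$ and the curve $\{s_2=0\}\subset\mathbb R^2$. On the surface, each coordinate can tend to $-\infty$ while the other two converge, so it lies in no plane. On the curve, $\eta_5-\eta_4\to\log2$ as $\eta_5\to-\infty$. If the curve lay in a line, we would have $\sigma(z+\log2)=2\sigma(z)$ for all $z$, whereas $\sigma$ grows at most linearly. So the product affinely spans $\mathbb R^5$. ∎

### A.3 Locking $N$ Neurons with $N+O(1)$ Samples

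Split $v=(v',z,\xi)$, where $z\in\mathbb R$, $\xi\in\mathbb R^2$, and $v'\in\mathbb R^{d-8}$ contains $x'$. This is where we use $d\ge10$.

**Lemma 6.** *Let $F$ be rich and $N\ge1$, and consider the scores*

$$F(\eta)+\sum_{j=1}^Na_j\sigma(w_j^\top\tilde x)$$

*with $F$ held fixed. There are an admissible dataset of at most $N+C_d$ samples, where $C_d=9+d(d+1)/2$, and parameters $\theta_J=(a_j,w_j)_{j=1}^N$ such that:*

*(a) $\theta_J$ is an isolated point of the set of parameters for which every sample has margin at least $1$;*

*(b) the weight of each $w_j$ on the coordinate $z$ exceeds $1/2$.*

**Proof:** Write $\tilde x=(\bar x,\xi)$ with $\bar x=(1,v',\eta,z)$, and correspondingly $w=(\bar w,t)$ with $t\in\mathbb R^2$. Let $e_z$ be the unit vector with $e_z^\top\bar x=z$.

Let $\mathcal X$ be the set of $\bar x$ for which $v'$ is within $\rho$ of $(o_0,0)$, $F(\eta)=(-1,-1)$, and $z$ is arbitrary. By richness, $\mathcal X$ spans $\mathbb R^{d-1}$. A *corner sample* is a sample with label $0$, with $\bar x\in\mathcal X$, and with any $\xi$.

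Our goal is a linear combination $G(w)$ of the functions $\sigma(w^\top\tilde x_i)$ such that

$$G(w_j)=0,\qquad\nabla G(w_j)=0,\qquad\nabla^2G(w_j)\succ0\qquad(j=1,\dots,N).\tag{8}$$

Its coefficients will supply the multipliers that prove (a).

*Step 1: prescribing derivatives in $\bar w$.* We claim that a linear combination of at most $d(d+1)/2$ functions $\sigma(\bar w^\top\bar x)$, $\bar x\in\mathcal X$, can have any prescribed value and gradient at $\bar w=e_z$, together with a Hessian exceeding any prescribed multiple of the identity.

Let $\mathcal L$ be the span of the triples $(\sigma(z),\ \sigma'(z)\bar x,\ \sigma''(z)\bar x\bar x^\top)$ for $\bar x\in\mathcal X$. Its dimension is at most $d(d+1)/2$. Suppose that $Q\succeq0$ and

$$c\,\sigma(z)+\sigma'(z)\,b^\top\bar x+\sigma''(z)\,\bar x^\top Q\bar x=0\quad\text{on }\mathcal X.\tag{9}$$

Dividing by $z^2e^z$ and letting $z\to-\infty$ gives $e_z^\top Qe_z=0$, so $Qe_z=0$. For fixed $(v',\eta)$, Lemma 1 now gives $c=0$, $b^\top\bar x=0$ and $\bar x^\top Q\bar x=0$. As $\mathcal X$ spans the space, $b=0$ and $Q=0$.

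The case $Q=0$ shows that $\mathcal L$ projects onto the space of values and gradients. Suppose the subspace $\{H:(0,0,H)\in\mathcal L\}$ contained no positive definite matrix. By separation, some non-zero $Q\succeq0$ would be orthogonal to it. On $\mathcal L$, the functional $\langle Q,H\rangle$ would then be a linear function of the value and gradient. This is a relation (9), a contradiction. The claim follows.

*Step 2: a regular polygon.* Let $\varphi=\pi/(N+2)$, and set

$$\zeta_i=(\cos2i\varphi,\ \sin2i\varphi),\qquad t_j=(\cos(2j+1)\varphi,\ \sin(2j+1)\varphi),\qquad w_j^\circ=(e_z,t_j).$$

Fix $z_c$ with $\sigma''(z_c)>0$, and fix $\bar x_c\in\mathcal X$ with $z$-coordinate $z_c$. For large $T$, define $N+2$ corner samples, called *walls*, by

$$\tilde x_i=(\bar x_c-T\cos\varphi\;e_z,\ \ T\zeta_i),\qquad i=1,\dots,N+2.$$

The preactivation $w_j^{\circ\top}\tilde x_i$ equals $z_c$ for $i\in\{j,j+1\}$. For all other $i$ it tends to $-\infty$ linearly in $T$. Hence the $N\times(N+2)$ matrix $\Phi=(\sigma(w_j^{\circ\top}\tilde x_i))$ tends to a bidiagonal matrix and has rank $N$ for large $T$. Its row sums are equal by symmetry. So the all-ones vector lies in the interior of the cone generated by its columns.

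Put

$$W(w)=\sum_{i=1}^{N+2}\sigma(w^\top\tilde x_i),\qquad\Psi(w)=\|t\|^2\,\frac{\sigma''(\bar w^\top\bar x_c)}{\sigma''(z_c)}.$$

Both functions are invariant under the symmetries of the polygon acting on $t$. These include the reflection fixing $t_j$. Hence $\nabla_tW(w_j^\circ)=2\beta t_j$, where $\beta=O(T)$ does not depend on $j$.

At $w_j^\circ$, the function $W-\beta\Psi$ therefore has zero gradient in $t$. Its Hessian in $t$ is

$$T^2\sigma''(z_c)\big(\zeta_j\zeta_j^\top+\zeta_{j+1}\zeta_{j+1}^\top\big)+O(T),$$

which is positive definite for large $T$. Fix such a $T$.

By symmetry, the value and the $\bar w$-gradient of $W-\beta\Psi$ at $w_j^\circ$ do not depend on $j$. Step 1 provides one function $G_0(\bar w)$ that cancels them for all $j$. If its Hessian is large enough, a Schur complement shows that $G=W-\beta\Psi+G_0$ satisfies (8) at the points $w_j^\circ$.

*Step 3: stability.* Regard $(G(w_j),\nabla G(w_j))_{j\le N}$ as a function of the points $w_j$ and of the coefficients of the walls in $G$. Its derivative is surjective. Indeed, the wall coefficients control the values because $\Phi$ has rank $N$. The points then control the gradients because the Hessians are invertible, and they do not change the values to first order.

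Consequently, after any sufficiently small $C^2$ perturbation of $G$ near the $w_j$, we can restore (8) by small changes of the points and wall coefficients.

Apply this to replace $\Psi$ by

$$\frac{1}{h^2\sigma''(z_c)}\sum_{k=1}^2\Big[\sigma(\bar w^\top\bar x_c+ht^{(k)})+\sigma(\bar w^\top\bar x_c-ht^{(k)})-2\sigma(\bar w^\top\bar x_c)\Big],$$

where $t=(t^{(1)},t^{(2)})$. This expression uses five corner samples and tends to $\Psi$ locally in $C^2$ as $h\to0$. We obtain a function $\sum_{i\in I}\nu_i\sigma(w^\top\tilde x_i)$, built from at most $N+7+d(d+1)/2$ corner samples, that satisfies (8) at points $w_j$ arbitrarily close to $w_j^\circ$.

Let $\chi(w)=e_z^\top\bar w$ if $\gamma>0$, and let $\chi(w)=1$ if $\gamma=0$. Then $\chi(w_j^\circ)=1$. Fix $h$ so small that (b) holds, that $\Phi$ evaluated at the new points has rank $N$, and that $(\chi(w_j))_j$ is interior to the cone of its columns.

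For large $\Gamma$, the vector with entries $\Gamma\chi(w_j)-\sum_{i\in I}(|\nu_i|+1)\sigma(w_j^\top\tilde x_i)$ also lies in this cone. Hence there are $\lambda_i>|\nu_i|$, $i\in I$, with

$$\sum_{i\in I}\lambda_i\sigma(w_j^\top\tilde x_i)=\Gamma\chi(w_j)\qquad(j=1,\dots,N).\tag{10}$$

Since $\Phi$ has rank $N$, this system remains solvable with $\lambda_i>|\nu_i|$ after small changes of all its data.

*Step 4: one sample from each other class.* For $y=1,2$, let $x^{(y)}$ have label $y$ and coordinates $v'=(o_y,0)$, $\xi=0$, $z=Z$. Choose its $\eta$ so that $F(\eta)$ has $p=1,q<0$ when $y=1$, and $q=1,p<0$ when $y=2$. Put $\mu=\Gamma/\sigma(Z)$.

As $Z\to\infty$, uniformly near the $w_j$,

$$\mu\,\sigma(w^\top\tilde x^{(2)})\to\Gamma\chi(w),\qquad \mu\big[\sigma(w^\top\tilde x^{(2)})-\sigma(w^\top\tilde x^{(1)})\big]\to0\ \text{ in }C^2.$$

To see the second limit, note that the bracket equals $\gamma\,w^\top(\tilde x^{(2)}-\tilde x^{(1)})$ up to an exponentially small $C^2$ error. This main term does not depend on $Z$. If $\gamma>0$ then $\mu\to0$, and if $\gamma=0$ then $\mu$ is bounded.

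Fix a large $Z$. By Step 3 and (10), after small adjustments the functions

$$G(w)=\sum_{i\in I}\nu_i\sigma(w^\top\tilde x_i)+\mu\sigma(w^\top\tilde x^{(2)})-\mu\sigma(w^\top\tilde x^{(1)}),$$

$$G_2(w)=\sum_{i\in I}\lambda_i\sigma(w^\top\tilde x_i)-\mu\sigma(w^\top\tilde x^{(2)})$$

satisfy (8) and

$$G_2(w_j)=0\ \text{ for all }j,\qquad\lambda_i>|\nu_i|\ \text{ for all }i.\tag{11}$$

*Step 5: output weights.* Set $a_j=\alpha(1,-1)$ with $\alpha>0$ small. We move the $\eta$-coordinates of each sample so that its total score equals its former value of $F$.

Impose these equations together with the equalities in (8). The unknowns are the points $w_j$, the wall coefficients and the $\eta$-coordinates. At $\alpha=0$ the derivative is block triangular. Its diagonal blocks are surjective, by Step 3 and because $F$ is a submersion. The implicit function theorem gives a nearby solution for small $\alpha>0$. We then restore (11) by adjusting the $\lambda_i$ of the walls. This defines the dataset and $\theta_J$.

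*Step 6: isolation.* At $\theta_J$ every sample has margin $1$. Any parameters with all margins at least $1$ satisfy

$$p(x_i)+1\le0,\quad q(x_i)+1\le0\quad(i\in I),\qquad1-p(x^{(1)})\le0,\qquad1-q(x^{(2)})\le0.\tag{12}$$

All these constraints are tight at $\theta_J$. Add their left sides with the positive multipliers $\lambda_i+\nu_i$, $\lambda_i$, $\mu$ and $\mu$, respectively. The result is

$$H=\text{const}+\sum_{j=1}^N\big[a_j^p\,G(w_j)+(a_j^p+a_j^q)\,G_2(w_j)\big].$$

We have $H(\theta_J)=0$. By (8) and (11), also $\nabla H(\theta_J)=0$.

Suppose that solutions of (12) different from $\theta_J$ converge to it. Let $\delta$ be a limit of their normalized differences from $\theta_J$. Each constraint has non-positive derivative along $\delta$. A positive combination of these derivatives vanishes, so all of them vanish.

At a wall $x_i$ we get

$$0=\delta p+\delta q=\sum_j(\delta a_j^p+\delta a_j^q)\,\sigma(w_j^\top\tilde x_i).$$

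Since $\Phi$ has rank $N$, it follows that $\delta a_j^p+\delta a_j^q=0$ for every $j$. As $H\le0$ on the solutions of (12), Taylor's formula now gives

$$0\ge\delta^\top\nabla^2H(\theta_J)\,\delta=\alpha\sum_j\delta w_j^\top\nabla^2G(w_j)\,\delta w_j.$$

So every $\delta w_j$ is zero. Finally, $\delta p=0$ at the walls gives $\delta a_j^p=0$ for every $j$. Thus $\delta=0$, although it is a unit vector. This contradiction proves (a). ∎

### A.4 Proof of Theorem 1

Take the ball $\mathcal B$ of Lemma 4 with radius at most $1/100$. Make it small enough that Lemma 5 applies on it and that the $5\times5$ block of weights on $\eta$ is invertible on it. Let $n_0$ be the size of the dataset in Lemma 4, and set

$$C=n_0+C_d,\qquad N=M-5,\qquad m=\lceil(n-M-C)/2\rceil.$$

The constant $C$ does not depend on $n$ or $M$.

*Step 1: misclassified samples.* Define two samples:

- $x^+$ has label $0$, $v=v_0$, $\eta_3=-R_0$, and all other $\eta_k=-2R_0$;
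- $x^-$ has label $1$, $v=v_1$, $\eta_1=-R_0$, and all other $\eta_k=-2R_0$.

For $\theta\in\mathcal B$ and large $R_0$, the preactivations at these samples are within $R_0/10$ of the corresponding $\eta_k$. Neuron 3 therefore dominates the other neurons at $x^+$, and neuron 1 dominates at $x^-$. Since $a_3^p>0>a_1^p$,

$$p(x^+)>a_0^p>p(x^-).\tag{13}$$

Classifying both samples correctly requires $p(x^+)\le0\le p(x^-)$. So at least one of them is misclassified.

Add $m$ copies of this pair to the dataset of Lemma 4, and call the result the *anchor dataset*. As $R_0\to\infty$, the added loss converges in $C^2(\mathcal B)$ to

$$m\big[\ell(a_0^p)+\ell(-a_0^p)+\ell(a_0^q)+\ell(a_0^q-a_0^p)\big].$$

This function is convex and is minimized at $\theta^\circ$. For large $R_0$, the loss $L_A$ of the anchor dataset thus still satisfies (7). Fix such an $R_0$. Then $L_A$ has a minimizer $\theta_A$ in the interior of $\mathcal B$, with positive definite Hessian.

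*Step 2: the other neurons.* Replace the coordinates $\eta_j$ by the five preactivations of $\theta_A$, keeping $v$. In the new coordinates, the network $\theta_A$ computes a rich map $F(\eta)$ and has zero weights on $z$.

Apply Lemma 6 to $F$ and $N$. Write the parameters of the full network as $(\theta',\theta'')$, where $\theta'$ consists of $a_0$ and the first five neurons. Let $L_J(\theta',\theta'')\ge0$ be the loss of the samples from Lemma 6. Repeat one of these samples until the two datasets together have $n$ samples. This is possible because $n_0+2m+N+C_d\le n$.

We have $L_J(\theta_A,\theta_J)=0$. By Lemma 6, there is $r>0$ such that $L_J(\theta_A,\theta'')>0$ on the sphere $\|\theta''-\theta_J\|=r$, and such that all weights of $\theta''$ on $z$ exceed $1/2$ on the closed ball.

*Step 3: joining the two parts.* Translate every anchor sample by $-R$ in the coordinate $z$, which preserves admissibility. Consider

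$$\Omega=\{\|\theta'-\theta_A\|\le R^{-2}\}\times\{\|\theta''-\theta_J\|\le r\}.$$

On $\Omega$, the last $N$ neurons contribute $O(e^{-R/2})$ to the scores of the translated samples.

For the first five neurons, the translation is equivalent to a linear map $A_R$ of $\theta'$ that subtracts from each bias $R$ times the weight on $z$. This map fixes $\theta_A$, and $\|A_R^{\pm1}\|\le1+R$. Hence, uniformly on $\Omega$, we have $A_R\theta'\to\theta_A$ and

$$n\hat L_n(\theta',\theta'')=L_A(A_R\theta')+L_J(\theta',\theta'')+O(e^{-R/2}).\tag{14}$$

At the center of $\Omega$ this equals $L_A(\theta_A)+O(e^{-R/2})$. For large $R$ we have $L_A(A_R\theta')\ge L_A(\theta_A)$ throughout $\Omega$. On the boundary there are two cases, with constants $c_1,c_2>0$ independent of $R$.

- If $\|\theta'-\theta_A\|=R^{-2}$, then $\|A_R\theta'-\theta_A\|\ge R^{-2}/(1+R)$. By non-degeneracy, $L_A(A_R\theta')\ge L_A(\theta_A)+c_1R^{-6}$.
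- If $\|\theta''-\theta_J\|=r$, then $L_J(\theta',\theta'')\ge c_2$, by compactness and continuity.

Both gaps dominate $e^{-R/2}$, so $\Omega$ is a trap for large $R$.

The scores of the anchor samples converge, uniformly on $\Omega$, to their values under $\theta_A$. By (13), $p(x^+)>p(x^-)$ holds on all of $\Omega$ for large $R$. Hence $\hat R_n\ge m/n$ on $\Omega$.

Finally, move the dataset into the sets $\mathcal O_y$ as in Section A.1. The trap property and the inequalities $p(x^+)>p(x^-)$ are strict inequalities on compact sets. They persist when the $n$ inputs are perturbed independently by small amounts. ∎

### A.5 Proof of Theorem 2

Here we keep all $K$ scores, and we hold $\theta_D$ fixed if $f_D$ is present. At a local minimum, define

$$\lambda_{ik}=\ell'\big(f_k(x_i)-f_{y_i}(x_i)\big)\quad(k\ne y_i),\qquad r_i=\sum_{k\ne y_i}\lambda_{ik}(e_k-e_{y_i}),$$

$$B_j=\sum_i\sigma'(w_j^\top\tilde x_i)\,r_i\tilde x_i^\top.$$

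Let $\phi_0\in\mathbb R^n$ be the all-ones vector, and let $\phi_j=(\sigma(w_j^\top\tilde x_i))_i$ for $j\geq1$. Stationarity says that

$$\sum_i\phi_{j,i}\,r_i=0\quad(0\le j\le M),\qquad a_j^\top B_j=0\quad(1\le j\le M).\tag{15}$$

In the next lemma, part (ii) uses the known device of moving along a linear dependence among hidden units; see, for example, [13]. Part (iii) adapts Lemma 1 of [1].

**Lemma 7.** *At a local minimum on linearly separable data, each of the following conditions implies that all $\lambda_{ik}$ vanish, and hence that the training error is zero.*

*(i) $B_j=0$ for some $j\ge1$.*

*(ii) The vectors $\phi_0,\dots,\phi_M$ are linearly dependent.*

*(iii) For some $j\ge1$, we have $a_{j,k}=a_{j,y_i}$ whenever $\lambda_{ik}>0$.*

**Proof:** (i) Pair the rows of $B_j$ with the coefficients of the separating functions $g_k$. This gives

$$\sum_i\sum_{k\ne y_i}\sigma'(w_j^\top\tilde x_i)\,\lambda_{ik}\,\big(g_k(x_i)-g_{y_i}(x_i)\big)=0.$$

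Every term is non-positive, and a term vanishes only if $\lambda_{ik}=0$.

(ii) Let $\sum_lc_l\phi_l=0$ be a non-trivial relation. Then $c_j\ne0$ for some $j\ge1$. For small $b\in\mathbb R^K$, replacing each $a_l$ by $a_l+c_lb$ leaves the scores of all samples unchanged. It therefore gives another local minimum with the same $B_j$. By (15), $(a_j+c_jb)^\top B_j=0$ for all small $b$. So $B_j=0$.

(iii) A loss term with $\lambda_{ik}=0$ has $\ell'=\ell''=0$ and contributes nothing to the Hessian. The other terms do not depend on $w_j$ when $a_j$ is held fixed. Hence the $(w_j,w_j)$ block of the Hessian is zero, and the $(a_j,w_j)$ block equals $B_j$. Positive semidefiniteness forces $B_j=0$. ∎

**Proof of Theorem 2:** Suppose that some $r_i$ is non-zero. By Lemma 7(ii), the $M+1\ge n-1$ vectors $\phi_j$ are independent. By (15), the matrix with rows $r_i^\top$ then has rank one. So all $r_i$ are multiples of one vector $c\neq0$.

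Since $\sum_ir_i=0$, both a positive and a negative multiple occur. A non-zero $r_i$ has exactly one negative coordinate, and its coordinates sum to zero. Hence $c$ is a multiple of $e_k-e_l$ for two classes $k,l$. Only loss terms that compare these two classes have non-zero derivative.

It follows that $B_1=(e_k-e_l)b^\top$ for some vector $b$. The equation $a_1^\top B_1=0$ gives either $B_1=0$ or $a_{1,k}=a_{1,l}$. In either case, Lemma 7 gives a contradiction. ∎

## B Additional Results in Section 4

### B.1 Proof of Proposition 1

The functions $g_k$ separate the data, so Lemma 7 is available. Consider a local minimum. Let $b_k=a_{1,k}$ and $m_{ik}=\lambda_{ik}e^{w_1^\top\tilde x_i}$. All sums below run over $i$ and $k\ne y_i$. Since $\sigma'=\sigma$, equations (15) give

$$\sum m_{ik}(c_k-c_{y_i})=0,\qquad\sum m_{ik}(b_k-b_{y_i})\,g(x_i)=0\tag{16}$$

for every $c\in\mathbb R^K$ and every affine function $g$.

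Put $c_k=\sum_l|b_k-b_l|$ and $h_y=\sum_l\operatorname{sign}(b_y-b_l)$, with $\operatorname{sign}0=0$. Treating the term $l=y$ separately and using convexity of the absolute value for the others, we get

$$c_k-c_y\ge h_y(b_k-b_y)+|b_k-b_y|.$$

Take $g=\sum_yh_yg_y$. Since $|h_y|\le K-1$, the number $\epsilon=\max_i|g(x_i)-h_{y_i}|$ is less than $1$. By (16),

$$0\ge\sum m_{ik}\Big[\big(h_{y_i}-g(x_i)\big)(b_k-b_{y_i})+|b_k-b_{y_i}|\Big]\ge(1-\epsilon)\sum m_{ik}|b_k-b_{y_i}|.$$

Thus $b_k=b_{y_i}$ whenever $\lambda_{ik}>0$, and Lemma 7(iii) applies. ∎

### B.2 Proof of Proposition 2

**Proof of (a).** Since $\sigma$ is unbounded, $\gamma>0$. Lemmas 3 and 6 do not involve the loss, and Lemma 2 uses only (3). We give the replacements for the remaining steps.

*Step 1: five neurons.* Parametrize the five-neuron network as $S\cdot f(x;\theta)$, with $\theta$ near $\theta^\circ$ and $S$ large. Let $\pi$ be the softmax vector of a sample at $\theta^\circ$. Consider the gradient of its loss with respect to the scores of classes $1$ and $2$, divided by $1-\pi_y$. For $y=0,1,2$ it equals, respectively,

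$$\frac{(\pi_1,\pi_2)}{\pi_1+\pi_2},\qquad\Big(-1,\frac{\pi_2}{\pi_0+\pi_2}\Big),\qquad\Big(\frac{\pi_1}{\pi_0+\pi_1},-1\Big).$$

As $S\to\infty$, these tend to the vectors $r$ in the tables of test and face vectors, now with

$$\vartheta(p,q)=\lim_{S\to\infty}\frac{e^{Sq}}{1+e^{Sq}}.$$

This function satisfies (3). We may therefore choose $V_i$, $N_l$ and $\mu_i$ as in Lemma 4.

Give each face sample the weight $1/(S(1-\pi_y))$. Give each test sample the weight $\mu_i(S)/(S(1-\pi_y))$, where $\mu_i(S)\to\mu_i$ is chosen to make the total gradient vanish at $\theta^\circ$.

By convexity of the cross-entropy in the scores, the weighted Hessian of a test sample is a positive semidefinite matrix plus $O(1)$. For a face sample, $\pi_y\to1$ and a single other class carries almost all the remaining mass. Its Hessian in the scores, divided by $1-\pi_y$, thus tends to $rr^\top$. Its weighted Hessian in $\theta$ is $S(N_lN_l^\top+o(1))$.

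The total Hessian is therefore positive definite for large $S$. Fix such an $S$ for which $k=e^{S(1+\varepsilon)}$ is an integer. Rational approximation of the weights gives (7), as before.

*Step 2: misclassified samples.* Replace the pair $(x^+,x^-)$ by a group of $2k+1$ samples. The group consists of $k$ copies of the pair and one sample with label $2$, $v=v_2$ and all $\eta_j=-R_0$.

As $R_0\to\infty$, the loss of the group tends in $C^2(\mathcal B)$ to a convex function of $a_0$. This function is minimized when the softmax vector is proportional to $(k,k,1)$, which is the case at $\theta^\circ$. By (13), and because $q<0$ at the last sample, at least $k+1$ samples of each group are misclassified on $\mathcal B$.

Put $C=n_0+C_d+2k+1$ and use $\lceil(n-M-C)/(2k+1)\rceil$ groups. This gives at least $(n-M-C)/2$ errors and leaves room for $N+C_d$ further samples. We obtain $L_A$ and $\theta_A$, and change coordinates, as in Section A.4. From now on the factor $S$ is absorbed into the output weights.

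*Step 3: a rich map at infinity.* Let $F$ be the map computed by $\theta_A$. As $S'\to\infty$,

$$F(S'\eta)/S'\to F_\infty(\eta):=\gamma\sum_{j=1}^5a_j\max\{\eta_j,0\}.$$

We claim that $F_\infty$ is rich on a suitable open set if $\mathcal B$ was chosen small enough. By the implicit function theorem, it suffices to check this at the center of $\mathcal B$, using points with no zero coordinate at which the derivative has rank two.

At the center, $F_\infty$ is a positive multiple of $(-s_1-s_2/2,\ \varepsilon(s_1+s_2/4))$, where now $u_j=\max\{\eta_j,0\}$. It takes every value on the positive orthant, where it is a submersion. The value $(-1,-1)$ corresponds to fixed numbers $s_1<0<s_2$. Hence $\eta_3,\eta_4>0$ on its preimage, which gives rank two there.

On this preimage, $\eta_1,\eta_2,\eta_5$ may take arbitrary negative values while $\eta_3,\eta_4$ stay fixed. Making $\eta_1$ positive changes $\eta_3$ but not $\eta_4$, and making $\eta_5$ positive changes $\eta_4$. So the preimage affinely spans $\mathbb R^5$, and the claim holds.

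*Step 4: joining the two parts.* Apply Lemma 6 to $F_\infty$, and pad its dataset as in Section A.4. By isolation and compactness, there are $r>0$ and $c\in(0,1/2)$ such that, whenever $\|\theta''-\theta_J\|=r$, some sample has margin at most $1-2c$. We also take $r$ small enough that the weights on $z$ exceed $1/2$ on the ball.

Now multiply the $\eta$-coordinates of these samples by $S'$. For the last $N$ neurons, divide the weights on $\eta$ by $S'$ and multiply the output weights by $S'$. We continue to parametrize these neurons by the unscaled $\theta''$. Translate the anchor samples and define $\Omega$ as in Section A.4, with $R=S'^2$.

Uniformly on $\Omega$, the scores of the samples from Lemma 6, divided by $S'$, converge to the scores in that lemma. The cross-entropy of a sample with margin $u$ lies between $\log(1+e^{-u})$ and $2e^{-u}$. For large $S'$ we therefore have the following bounds.

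- At the center of $\Omega$, $L_J\le e^{-(1-c/2)S'}$.
- Where $\|\theta''-\theta_J\|=r$, $L_J\ge e^{-(1-c)S'}$.
- Where $\|\theta'-\theta_A\|=R^{-2}$, the anchor loss exceeds $L_A(\theta_A)$ by at least $c_1S'^{-12}$.

The error term in (14) becomes $O(S'e^{-S'^2/2})$, which is negligible against both boundary gaps. Hence $\Omega$ is a trap for large $S'$. The error bound and the stability under perturbation follow as in Section A.4.

**Proof of (b).** Suppose there is a local minimum. Use Section A.5 with $\lambda_{ik}>0$ equal to the softmax probability of class $k$ at $x_i$. Equations (15) and parts (i) and (ii) of Lemma 7 are unchanged. So $B_1\neq0$, and the $\phi_j$ are independent.

As in the proof of Theorem 2, every $r_i$ is then a multiple of a single vector $e_k-e_l$. All coordinates of $r_i$ are now non-zero, so $K=2$. In that case $a_1^\top B_1=0$ gives $a_{1,0}=a_{1,1}$. The Hessian argument of Lemma 7(iii) then gives $B_1=0$, a contradiction. ∎
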